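# Odd clique minors and the quality of noose packing bounds for quadratic unconstrained binary optimization (QUBO)

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a QUBO problem written as a bi-form $f$, Boros, Hammer, Sun and Tavares [Discrete Optimization 5 (2008) 501–529] proved that $\min f\ge\nu(f)\ge\rho(f)$, where $\nu(f)$ is the optimum of a noose packing problem in a signed graph and $\rho(f)$ is the roof dual. In this paper we prove a converse: if the signed graph has no odd $K_t$ minor, then $\min f-\rho(f)\le O(\log t)\,(\nu(f)-\rho(f))$. The factor has the right order for every signed graph, since an odd $K_t$ minor forces a factor $\Omega(\log t)$ for suitable weights. For the semidefinite bound with triangle inequalities, excluding an odd $K_t$ minor gives the factor $O(\sqrt{\log t})$. We also show that the iterated roof dual reaches $\nu(f)$ for every order of the roots, provided that its maximum flows are suitably chosen.

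*Keywords:* Quadratic unconstrained binary optimization; Roof duality; Signed graphs; Odd minors; Integrality gap

## 1. Introduction

Maximum cuts, minimum vertex covers and ground states of spin systems can all be found by minimizing a quadratic polynomial in 0–1 variables. Up to an additive constant, every such problem asks for a lightest set of edges whose deletion balances a weighted signed graph $G_f$, that is, leaves no cycle with an odd number of negative edges. We write $f$ for the objective in this normal form.

The classical lower bound for the problem is the roof dual $\rho(f)$ of Hammer, Hansen and Simeone [12]. Boros, Hammer, Sun and Tavares [5] showed that it is the value of a maximum fractional packing of negative closed walks, or *nooses*, through one root vertex, and that one maximum flow computes it. Packing all nooses gives a value $\nu(f)$, which coincides with the cubic dual $C_3$ of [4]. The main theorem of [5] is the resulting chain

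$$\min f\ \ge\ \nu(f)\ \ge\ \rho(f). \tag{1.1}$$

It does not say what part of the gap $\min f-\rho(f)$ is closed by $\nu(f)$.

The first inequality has been studied extensively. Guenin [11] proved that it is an equality for all weights exactly when the signed graph has no odd $K_5$ minor. In general the ratio $\min f/\nu(f)$ is $O(\log n)$ [9]. If the underlying unsigned graph has no $K_h$ minor, low-diameter decompositions [13] give the ratio $O(h)$ [2], and the decomposition of Conroy and Filtser [6] lowers this to $O(\log h)$. These last results ignore the signs, and a graph with no odd $K_6$ minor may contain arbitrarily large cliques. For the semidefinite bound $\sigma(f)$ with triangle inequalities, the factor $O(\sqrt{\log n})$ was obtained in [1], building on [3]. Kolmogorov and Spalding-Jamieson [15] recently obtained $O(\sqrt{\log h})$ for balanced separators in $K_h$-minor-free graphs.

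In this paper we show that the quality of (1.1) is governed by odd clique minors. If $G_f$ has no odd $K_t$ minor, then $\nu(f)$ closes a fraction $\Omega(1/\log t)$ of the roof duality gap, and $\sigma(f)$ closes a fraction $\Omega(1/\sqrt{\log t})$. These statements imply the same bounds on $\min f/\nu(f)$ and $\min f/\sigma(f)$, and they remain informative when the gap is much smaller than $\min f$. A matching lower bound determines the worst-case quality of $\nu$, up to an absolute constant, on each individual signed graph. This is a quantitative counterpart of Guenin's theorem. We are not aware of an earlier bound on $\min f/\nu(f)$ in terms of $t$ alone for $t\ge6$.

Section 2 fixes the notation. Section 3 states the main theorem and reduces its upper bounds to the existence of certain random potentials. Section 4 proves a structure theorem, from which Section 5 constructs the potentials. Section 6 treats the iterated roof dual of [5].

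## 2. Notations and definitions

We use the terminology of [5]. The *literals* are the 0–1 variables $x_0,\dots,x_n$ and their complements $\bar x_i=1-x_i$. The expressions $x_i\bar x_j+\bar x_ix_j$ and $x_ix_j+\bar x_i\bar x_j$ are the *positive* and the *negative bi-term* on $i,j$. A *bi-form* is a sum $f=\sum_{e\in E}\alpha_ee$ of bi-terms on distinct pairs, with all $\alpha_e>0$. Its bi-terms are the edges of a signed graph $G_f$ on $\{0,\dots,n\}$.

Complementing all variables does not change $f$. Every quadratic function of $x_1,\dots,x_n$ is a constant plus a bi-form evaluated at $x_0=1$, and vertex $0$ is called the *root*. An edge $e$ *agrees* with a binary vector $X$ if $e(X)=0$, and *conflicts* with it otherwise.

A *noose* is a closed walk that traverses negative edges an odd number of times. Every noose contains a negative cycle. A *cover* is a vector $y\ge0$ of edge lengths under which every noose has length at least 1. We put

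$$\nu(f)=\min\{\alpha\cdot y:\ y\text{ is a cover}\}.$$

By duality, this is the largest value of a fractional packing of nooses in the capacities $\alpha$, denoted $\omega(\mathbf{NP})$ in [5].

The undirected network $N_f$ has the literals as nodes. A positive edge $e=ij$ gives the network edges $x_ix_j$ and $\bar x_i\bar x_j$, and a negative one gives $x_i\bar x_j$ and $\bar x_ix_j$. Each has capacity $\alpha_e/2$, and length $y_e$ when a cover is given. Nooses through $i$ correspond to walks from $x_i$ to $\bar x_i$. By [5, Theorems 3.1 and 4.5], $\rho(f)$ is both the largest value of a packing of nooses through the root and the maximum flow value from $x_0$ to $\bar x_0$.

**Definition 2.1.** A *vector solution* assigns unit vectors $v(u)$ to the literals so that $v(\bar u)=-v(u)$ and $d(u,w)=\frac14\|v(u)-v(w)\|^2$ satisfies the triangle inequality. It *induces* the lengths $y_e=d(u,w)$, where $uw$ is a network edge of $e$. The minimum of $\alpha\cdot y$ over induced lengths is denoted by $\sigma(f)$.

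Induced lengths form a cover, because $d(u,\bar u)=1$. Binary vectors give one-dimensional vector solutions. Hence $\min f\ge\sigma(f)\ge\nu(f)$.

**Definition 2.2.** A signed graph has an *odd $K_t$ minor* if there are $t$ vertex-disjoint trees and a binary vector $X$ such that all tree edges agree with $X$, and every two trees are joined by an edge conflicting with $X$. An unsigned graph is regarded as having only negative edges.

Deleting a vertex lowers the largest such $t$ by at most one. The linear terms of a quadratic function, which only produce edges at the root, therefore hardly affect it.

**Example 1.** Join $j$ new vertices, with arbitrary signs, to an arbitrary graph of positive edges. The result has no odd $K_{j+3}$ minor, since three trees avoiding the new vertices would give a negative cycle. Its ordinary clique minors can be arbitrarily large.

**Remark 2.3.** For $t\ge4$, replacing a positive edge $ij$ by a path $i,a,j$ of two negative edges does not create an odd $K_t$ minor.

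**Proof.** Take a minimal system of trees and joining edges in the new graph, and suppose that it uses $a$. Since $t\ge4$, the vertex $a$ is not a tree by itself. By minimality both of its edges are used, at least one as a tree edge. If both are tree edges, then $ij$ agrees with $X$. Otherwise $ij$ conflicts with $X$. In either case $ij$ can replace the path. □

**Definition 2.4.** A *potential* for a cover $y$ is a real function $p$ on the literals such that $p(\bar u)=-p(u)$, and $|p(u)-p(w)|\le y_{uw}$ on every network edge. A random potential is *$\lambda$-spread* if always $|p|\le\frac14$, and $\Pr(|p(x_i)|\ge\lambda)\ge\frac1{16}$ for every $i$.

Since maxima and averages preserve the inequalities on the edges, we have

**Remark 2.5.** Let $p_a$ be finitely many potentials, and let $\delta_a\ge0$ be thresholds. Put

$$M(u)=\max\{0,\ \max_a(p_a(u)-\delta_a)\},\qquad p(u)=\tfrac12\big(M(u)-M(\bar u)\big). \tag{2.1}$$

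Then $p$ is a potential. □

## 3. The roof duality gap and packing of nooses

Our main result is the following.

**Theorem 3.1.** *There are absolute constants $C\ge1$ and $c>0$ such that the following hold for every $t\ge3$.*

(i) *If $G_f$ has no odd $K_t$ minor, then*
$$\min f-\rho(f)\le C\ln t\,\big(\nu(f)-\rho(f)\big).$$

(ii) *Under the same assumption,*
$$\min f-\rho(f)\le C\sqrt{\ln t}\,\big(\sigma(f)-\rho(f)\big).$$

(iii) *If a simple signed graph $G$ has an odd $K_t$ minor, then some bi-form $f$ with $G_f=G$ satisfies $\min f\ge c\ln t\cdot\nu(f)>0$.*

The proof consists of three lemmas. The first combines the residual network of roof duality with directed lengths as in [1] and repeated rounding as in [14].

**Lemma 3.2.** *If a cover $y$ has a $\lambda$-spread potential with $\lambda>0$, then*
$$\min f-\rho(f)\le\frac{128}{\lambda}\big(\alpha\cdot y-\rho(f)\big).$$

**Proof.** Let $\varphi$ be a maximum flow from $x_0$ to $\bar x_0$, written with $\varphi(u,w)=-\varphi(w,u)$. For each orientation $(u,w)$ of a network edge of $e$, let $b(u,w)=\alpha_e/2-\varphi(u,w)\ge0$. If $x_0=1$, the cut between the true and the false literals has capacity $f(X)$ and carries the net flow $\rho(f)$. Thus

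$$f(X)-\rho(f)=\sum_{(u,w)}b(u,w)\,u\bar w. \tag{3.1}$$

Using $y$-distances in $N_f$, put

$$\pi(u)=\tfrac12\min\{1,\operatorname{dist}(u,\bar x_0)\}-\tfrac12\min\{1,\operatorname{dist}(u,x_0)\}.$$

This is a potential, and $\pi(x_0)=\frac12$ because $y$ is a cover. Let $z(u,w)=y_{uw}+\pi(u)-\pi(w)\ge0$. The two orientations of a network edge contribute

$$\alpha_ey_e-2\varphi(u,w)\big(\pi(u)-\pi(w)\big)$$

to $\sum bz$. Summing, and using flow conservation, we get

$$\sum_{(u,w)}b(u,w)z(u,w)=2\big(\alpha\cdot y-\rho(f)\big). \tag{3.2}$$

We construct $X$ in independent rounds. In each round draw a $\lambda$-spread potential $p$, a uniform sign $\varepsilon$ and a uniform $\theta\in(0,\lambda)$. Put $q=\pi+\varepsilon p$. Every unassigned literal $u$ with $q(u)>\theta$ receives the value 1, and its complement the value 0. This is consistent, since $q(\bar u)=-q(u)$.

As $\lambda\le\frac14\le q(x_0)$, the first round sets $x_0=1$. An unassigned variable $x_i$ is assigned whenever $|p(x_i)|\ge\lambda$ and $\varepsilon p(x_i)\pi(x_i)\ge0$. This has probability at least $\frac1{32}$.

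Suppose that the outcome has $u=1$ and $w=0$ on a network edge. In the first round that assigns either literal, we must have

$$q(u)>\theta\ge q(w)\qquad\text{or}\qquad q(\bar w)>\theta\ge q(\bar u).$$

Since $q(\bar w)-q(\bar u)=q(u)-q(w)\le z(u,w)$, each event has probability at most $z(u,w)/\lambda$ in a given round. The expected number of rounds that begin with $u$ unassigned is at most 32. Therefore $\Pr(u\bar w=1)\le64z(u,w)/\lambda$. Taking expectations in (3.1) and applying (3.2) proves the lemma. □

**Lemma 3.3.** *Let $t\ge4$, and let $G_f$ have no odd $K_t$ minor. Every cover has an $\Omega(1/\log t)$-spread potential. Every cover induced by a vector solution has an $\Omega(1/\sqrt{\log t})$-spread potential.*

Sections 4 and 5 prove this lemma. The lower bound uses graphs of large girth, a familiar source of examples for this relaxation (see [16]).

**Lemma 3.4.** *Statement* (iii) *holds.*

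**Proof.** For bounded $t$, any weights will do if $c$ is small, since $\min f\ge\nu(f)>0$. So let $m=\lfloor t/11\rfloor$ be large.

There is a graph with $m$ vertices, $10m$ edges and girth $g=\Omega(\log m)$. For instance, take a random graph with edge probability $30/m$, delete an edge from each cycle of length at most $\log_{30}m$, and discard surplus edges. Give this graph independent uniform signs. By Hoeffding's inequality, a fixed vector conflicts with at most $2m$ edges with probability at most $e^{-1.8m}<2^{-m}$. For some signing, therefore, every vector conflicts with more than $2m$ edges.

Replace each positive edge by a path of two negative edges. The resulting graph $J$ has the same property. It has only negative edges, at most $t$ vertices, at most $20m$ edges, and girth at least $g$.

Complementing a variable changes neither the minimum nor the set of nooses. We may thus assume that the $t$ trees in $G$ are positive and their joining edges negative. Identify the vertices of $J$ with distinct trees, and its edges with joining edges. Choose weights and lengths as follows.

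| Edges | $\alpha_e$ | $y_e$ |
|---|---|---|
| tree edges | $2m$ | $0$ |
| edges of $J$ | $1$ | $1/g$ |
| all others | $1/\lvert E\rvert$ | $1$ |

A vector either conflicts with a tree edge or is constant on each tree. Hence $\min f\ge2m$. If a cycle uses only edges of the first two kinds, then its edges in $J$ form a nonempty even subgraph of $J$, and so number at least $g$. Thus $y$ is a cover, and $\nu(f)\le20m/g+1\le21m/g$. □

Theorem 3.1 follows from these lemmas. For (i) and (ii), apply Lemmas 3.2 and 3.3 to an optimal cover and to an optimal vector solution, respectively. The case $t=3$ is covered by the case $t=4$.

**Corollary 3.5.** *Let $G$ be a simple signed graph whose largest odd clique minor has order $t\ge3$. Let $\kappa$ and $\kappa'$ be the least numbers, not smaller than 1, such that*
$$\min f\le\kappa\,\nu(f),\qquad \min f-\rho(f)\le\kappa'\big(\nu(f)-\rho(f)\big)$$
*for all $f$ with $G_f=G$. Then both are $\Theta(\log t)$.*

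**Proof.** We have $\kappa\le\kappa'$, since $\rho(f)\ge0$. Theorem 3.1 gives $c\ln t\le\kappa$ and $\kappa'\le C\ln(t+1)$. □

Measuring from the roof dual also gives results for problems with constraints.

**Corollary 3.6.** *Let $\tau$ be the minimum weight of a vertex cover in a graph with nonnegative vertex weights $w_i$ and no odd $K_t$ minor. Let $\tau_1$ be the optimum of the relaxation $0\le x\le1$, $x_i+x_j\ge1$ on the edges. Let $\tau_2$ be the optimum after adding $\sum_{i\in K}x_i\ge(|K|+1)/2$ for all odd cycles $K$. Then $\tau-\tau_1\le C\ln(t+1)\,(\tau_2-\tau_1)$.*

**Proof.** For large $L$, write $\sum w_ix_i+L\sum_{ij}\bar x_i\bar x_j=a+f$, with $a$ constant and $f$ a bi-form. Then $G_f$ is the given graph together with a root, so it has no odd $K_{t+1}$ minor. We have $a+\min f=\tau$. Also $a+\rho(f)=\tau_1$, since the roof dual is the value of the standard linearization [12].

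Let $x$ attain $\tau_2$. Put $y_{ij}=x_i+x_j-1$, and let $y_{0i}$ be the value of the corresponding bi-term at $(1,x_i)$. Every odd cycle of the given graph has length at least 1. So has every noose through the root, because the numbers $x_i-\frac12$, with $x_0=1$, satisfy the inequalities of a potential. Thus $y$ is a cover, and $a+\nu(f)\le a+\alpha\cdot y=\tau_2$. Now apply Theorem 3.1(i). □

## 4. Structure of graphs with no odd clique minor

Graphs in this section are unsigned. We fix $\Delta=1/400$. Diameters of vertex sets are measured in the whole graph, and $B(i)$ is the set of vertices at distance at most $r$ from $i$.

**Structure Theorem.** *There are absolute constants $r\in(0,\Delta/7]$ and $c_1>0$ with the following property. Let $G=(V,E)$ have no odd $K_t$ minor, where $t\ge4$. Let its edge lengths lie in $[0,2r)$, and let every odd cycle have length at least 1. Then there are a set $V_0\subseteq V$ and*

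(i) *a family of disjoint vertex sets, each inducing a bipartite graph, such that for each $i\in V_0$ one of them contains $B(i)$;*

(ii) *a random partition of $V$ into sets of diameter at most $\Delta$, such that for each $i\notin V_0$ the ball $B(i)$ lies in one class with probability at least $t^{-c_1}$.*

We first split $G$ into parts that are minor-free or nearly bipartite. Decompositions of this kind are due to Demaine, Hajiaghayi and Kawarabayashi [7]; see also [18]. We need parameters polynomial in $t$, so we give a proof, which handles clique minors in the manner of [8]. We then replace the bipartite parts by shortcuts, obtaining a minor-free graph that retains the distances we need.

A *$K_h$-model* consists of $h$ disjoint, connected, pairwise adjacent vertex sets, its *branch sets*. A *separation* is a pair $(A,A')$ with union $V$ and no edge between $A\setminus A'$ and $A'\setminus A$. Its *order* is $|A\cap A'|$. It *cuts a model from* $R$ if $R\subseteq A$ and some branch set lies in $A'\setminus A$.

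We write $\partial D$ for the set of neighbours of $D$ outside $D$. The graph $G\langle U\rangle$ has vertex set $U$, two vertices being adjacent if $G$ joins them by a path with no inner vertex in $U$.

We use three published results.

**Fact A** ([10, Theorem 13]). There is a constant $c_0$ with the following property. If $G$ has no odd $K_t$ minor and has a $K_h$-model with $h\ge c_0t^2$, then there is a set $Z_0$ of fewer than $8t$ vertices such that a bipartite block of $G-Z_0$ meets every branch set disjoint from $Z_0$.

**Fact B** ([17, Section 5]; see also [8]). Suppose that a $K_h$-model with $h\ge2|S|$ is not cut from $S$ by any separation of order less than $|S|$. Then there is a $K_{|S|}$-model with exactly one vertex of $S$ in each branch set.

**Fact C** ([6, Theorem 2]). There are constants $\gamma\in(0,1]$ and $c_2$ with the following property. Every $K_h$-minor-free graph with nonnegative edge lengths has a random partition into sets of diameter at most $\Delta$, in which each ball of radius $\gamma\Delta$ lies in one class with probability at least $h^{-c_2}$.

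Put $r=\gamma\Delta/7$, $k=16t+1$ and $h=\max\{3k,\lceil c_0t^2\rceil\}$.

**Lemma 4.1.** *Let $G$ have no odd $K_t$ minor, and let $R$ be a set of $k$ vertices. There are sets $R\subseteq Z\subseteq U\subseteq V$ such that every component of $G-U$ has fewer than $k$ neighbours, and one of the following holds:*

(a) *$Z=U$, and $G\langle U\rangle$ has no $K_h$ minor;*

(b) *$|Z|\le2k$, the graph $G[U\setminus Z]$ is bipartite, and every component of $G-U$ has at most one neighbour in $U\setminus Z$.*

**Proof.** *Case 1: some $K_h$-model is not cut from $R$ by any separation of order less than $k$.*

Take $Z_0$ and a block with vertex set $L$ from Fact A. Put $Z=R\cup Z_0$ and $U=Z\cup L$. A component $D$ of $G-U$ lies in a component $D^+$ of $G-Z_0-L$. As $L$ is a block, $D^+$ has at most one neighbour in $L$. Hence $|\partial D^+|\le8t$.

Let $S=\partial D^+\cup(R\setminus D^+)$, and suppose that $|S|<k$. Some branch set avoids $S\cup Z_0$. It meets $L$, is connected and avoids $\partial D^+$, so it also avoids $D^+$. The separation $(D^+\cup S,\ V\setminus D^+)$, of order $|S|$, then cuts the model from $R$, a contradiction.

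Thus $|S|\ge k$, which gives $|R\cap D^+|\le8t$. Since $\partial D\subseteq\partial D^+\cup(R\cap D^+)$, we obtain $|\partial D|\le16t<k$. So (b) holds.

*Case 2: every $K_h$-model is cut from $R$ by a separation of order less than $k$.*

Call $U\supseteq R$ *admissible* if

- every component of $G-U$ has fewer than $k$ neighbours, and
- $G$ has disjoint connected sets $T_u\ni u$, for $u\in U$, with $T_u$ adjacent to $T_w$ for every edge $uw$ of $G\langle U\rangle$.

The set $V$ is admissible. Choose a minimal admissible $U$, and suppose that $H=G\langle U\rangle$ has a $K_h$-model.

Replacing each $u$ by $T_u$ gives a model in $G$. It is cut from $R$ by a separation $(A_0,A_0')$ of order less than $k$. The sets $\{u:T_u\cap A_0\ne\emptyset\}$ and $\{u:T_u\cap A_0'\ne\emptyset\}$ form a separation of $H$ that cuts the original model from $R$. Its order is less than $k$, since a set $T_u$ meeting both sides meets $A_0\cap A_0'$.

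Among the separations of $H$ cutting the model from $R$, choose $(A,A')$ of least order, and put $S=A\cap A'$. At least $h-|S|\ge2|S|$ branch sets avoid $S$, and all of these lie in $A'\setminus A$. If a separation $(A_1,A_1')$ of $H[A']$ of order less than $|S|$ cut them from $S$, then $(A\cup A_1,A_1')$ would contradict our choice. By Fact B, $H[A']$ therefore has a clique model with one vertex of $S$ in each branch set.

We claim that $A$ is admissible. A component of $G-A$ that avoids $U$ is a component of $G-U$. Any other component contains a vertex of $A'\setminus A$, and all its neighbours lie in $S$. This gives the first condition.

Each edge of $G\langle A\rangle=H\langle A\rangle$ belongs to $H[A]$ or has both ends in $S$. So the second condition holds if we keep $T_u$ for $u\in A\setminus S$, and for $u\in S$ take the union of the sets $T_w$ over the new branch set containing $u$.

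As $A\subsetneq U$, this contradicts minimality. Hence (a) holds with $Z=U$. □

Now let $G$ be as in the Structure Theorem. Its components can be treated separately, so assume that it is connected. We build a rooted tree of vertex sets $D$, called *pieces*, each with $|\partial D|<k$. The root piece is $V$. For a piece $D$, write $G_D=G[D\cup\partial D]$.

- If $G_D$ has at most $k$ vertices, put $Z_D=U_D=D\cup\partial D$, and regard $D$ as a leaf of type (a).
- Otherwise extend $\partial D$ to a set $R$ of $k$ vertices of $G_D$. Lemma 4.1, applied to $G_D$, gives sets $Z_D\subseteq U_D$ and a type, (a) or (b). The children of $D$ are the components of $G_D-U_D$.

The children are proper subsets of $D$, so the construction ends. In all cases $\partial D\subseteq Z_D$.

Define a graph $H_D$ on $U_D$. For type (a), it is $G_D\langle U_D\rangle$ with $\partial D$ made a clique. For type (b), its edges are all pairs in $U_D$ with at least one end in $Z_D$. Let $G'$ be the union of the graphs $H_D$. Give each edge of $G'$ the $G$-distance between its ends as length. The resulting distance satisfies $\operatorname{dist}'\ge\operatorname{dist}$.

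**Lemma 4.2.** *$G'$ has no $K_{h+k}$ minor.*

**Proof.** For type (a), deleting $\partial D$ from $H_D$ leaves a $K_h$-minor-free graph. For type (b), at most $2k$ vertices meet all edges of $H_D$. So no $H_D$ has a $K_{h+k}$ minor.

For a child $D'$ of $D$, the set $\partial D'$ is a clique in both $H_D$ and $H_{D'}$. The graphs belonging to $D'$ and its descendants meet the others only in this set. Thus $G'$ is obtained by gluing along cliques, which creates no larger clique minor. □

**Lemma 4.3.** *If $P$ is a walk in $G_D$ from $z\in Z_D$ to $j$, then $\operatorname{dist}'(z,j)$ is at most the length of $P$.*

**Proof.** We use induction on the number of edges of $P$. If the last edge belongs to $G'$, apply the induction hypothesis to the rest of $P$.

Otherwise, note that the last edge has both ends in $U_{D'}$ for some $D'$ equal to $D$ or descending from it. As it is not in $H_{D'}$, the type of $D'$ is (b), and $j\in U_{D'}\setminus Z_{D'}\subseteq D'$. The walk contains an earlier vertex $z'\in Z_{D'}$. Indeed, if $D'=D$ we take $z'=z$, and if not, then $z\notin D'$ and $P$ meets $\partial D'$.

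Now $z'j$ is an edge of $G'$, no longer than the part of $P$ from $z'$ to $j$. Apply the induction hypothesis to the part ending at $z'$. □

**Remark 4.4.** A set $Q$ of vertices within distance $\Delta$ of a vertex $o$ induces a bipartite graph. A proper colouring is $\chi(i)=(-1)^{\ell(i)}$, where $\ell(i)$ counts the edges of a fixed shortest path from $o$ to $i$.

**Proof.** An edge with equally coloured ends would give an odd closed walk of length at most $2\Delta+2r<1$. □

**Proof of the Structure Theorem.** For a vertex $i$, let $D(i)$ be the smallest piece containing $B(i)$. The ball is connected and lies in no child of $D(i)$, so it meets $U_{D(i)}$. Put

$$V_0=\{i:\operatorname{dist}(i,Z_{D(i)})>3r\}.$$

Let $i\notin V_0$ and $D=D(i)$. A shortest path from $i$ to $Z_D$, stopped at its first vertex $z\in Z_D$, stays in $G_D$. Lemma 4.3 gives $\operatorname{dist}'(z,i)\le3r$, and $\operatorname{dist}'(z,j)\le4r$ for all $j\in B(i)$. Hence $B(i)$ lies in the $G'$-ball of radius $7r=\gamma\Delta$ about $i$. Apply Fact C to $G'$, using Lemma 4.2. Since $h+k=O(t^2)$ and $\operatorname{dist}\le\operatorname{dist}'$, this proves (ii).

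For (i), let $Q_D$ be the union of the balls $B(i)$ with $i\in V_0$ and $D(i)=D$. This set avoids $Z_D$, and it is empty unless $D$ has type (b).

These sets are disjoint. Suppose that $B(i)$ meets $B(j)$, where $i,j\in V_0$ and $D(i)\ne D(j)$. The two pieces are nested, say $D(i)\subsetneq D(j)$. The connected set $B(j)$ meets both $D(i)$ and the set $U_{D(j)}$, which is disjoint from $D(i)$. So it contains a vertex of $\partial D(i)\subseteq Z_{D(i)}$. That vertex is within $3r$ of $i$, contrary to $i\in V_0$.

Finally, consider a cycle in $G[Q_D]$. If it lies in $U_D\setminus Z_D$, it is even. Otherwise it meets a child $D'$ of $D$. Each ball used in $Q_D$ that meets $D'$ also meets $U_D$ and avoids $Z_D$. It therefore contains the unique neighbour $o$ of $D'$ outside $Z_D$. The cycle lies in $D'\cup\{o\}$, so all its vertices are within $2r$ of $o$. It is even by Remark 4.4. □

## 5. Potentials via bipartite sets

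This section proves Lemma 3.3. Let $y$ be a cover.

Replace each positive edge $e=ij$ by a path $i,a,j$ of negative edges with lengths $0$ and $y_e$. If $y$ is induced by a vector solution, put $v(x_a)=v(\bar x_i)$, so that the new lengths are induced too. By Remark 2.3 there is still no odd $K_t$ minor. Potentials of the new graph restrict to potentials of the old one. We may thus assume that all edges are negative, and the condition on a potential reads $|p(x_i)+p(x_j)|\le y_{ij}$.

Let $G$ be the spanning subgraph of edges shorter than $2r$, and apply the Structure Theorem to it. For a set $Q$ with a proper colouring $\chi_Q:Q\to\{\pm1\}$ of $G[Q]$, put

$$\psi_Q(i)=\min\{r,\operatorname{dist}_G(i,V\setminus Q)\},\qquad p_Q(x_i)=-p_Q(\bar x_i)=\chi_Q(i)\psi_Q(i),$$

with $p_Q=0$ outside $Q$.

**Remark 5.1.** The function $p_Q$ is a potential, and $|p_Q(x_i)|=r$ if $B(i)\subseteq Q$.

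**Proof.** On an edge of $G$ we have $|p_Q(x_i)+p_Q(x_j)|=|\psi_Q(i)-\psi_Q(j)|\le y_{ij}$. On any other edge the left side is at most $2r\le y_{ij}$. The last assertion follows from the definition of $\psi_Q$. □

Every potential below arises from the functions $\pm p_Q$ by (2.1), so its absolute value is at most $r/2<\frac14$. The disjoint family in part (i) of the Structure Theorem, with zero thresholds, gives a potential $p^0$ such that

$$|p^0(x_i)|=r/2\qquad\text{for all }i\in V_0. \tag{5.1}$$

For the remaining vertices, draw $s=\lceil t^{c_1}\rceil$ independent partitions as in part (ii). Let $\mathcal Q$ be the list of their classes, with repetitions. Each vertex lies in exactly $s$ members. Call $i$ *deep* if some member contains $B(i)$. Each $i\notin V_0$ is deep with probability at least $1-1/e>\frac12$.

In each $Q\in\mathcal Q$ choose a vertex $o_Q$, and let $\chi_Q$ be the colouring of Remark 4.4. The list $\mathcal Q$ is fixed in the next two lemmas. The first uses the standard device of exponential shifts (cf. [6]).

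**Lemma 5.2.** *There is a random potential $p$ such that, for every deep $i$,*
$$\Pr\Big(|p(x_i)|\ge\frac{r}{16\ln(s+1)}\Big)\ge\frac12.$$

**Proof.** Put $\beta=\ln(s+1)/r$. Apply (2.1) to the potentials $p_Q$, $Q\in\mathcal Q$, with independent thresholds $\delta_Q\in[0,r]$ having the distribution function $F(z)=(e^{\beta z}-1)/s$ on that interval. Almost everywhere on the real line, $F'\le\beta(F+1/s)$.

Let $i$ be deep, and choose $u\in\{x_i,\bar x_i\}$ with $p_Q(u)=r$ for some $Q$. Then $M(u)$ is the maximum of $p_Q(u)-\delta_Q$ over the at most $s$ members with $p_Q(u)>0$. For these members write $F_Q=F(p_Q(u)-z)$. We have $\Pr(M(u)\le z)=\prod_Q(1-F_Q)$, so the density of $M(u)$ at $z$ is at most

$$\beta\sum_Q\Big(F_Q+\frac1s\Big)\prod_{Q'\ne Q}(1-F_{Q'})\le2\beta.$$

Here we used that $\sum_QF_Q\prod_{Q'\ne Q}(1-F_{Q'})$ is the probability that exactly one of several independent events occurs.

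The value $M(\bar u)$ depends only on the thresholds of members with $p_Q(u)<0$. It is therefore independent of $M(u)$. Hence $|M(u)-M(\bar u)|<1/(8\beta)$ has probability at most $\frac12$. □

The idea of obtaining a Lipschitz approximation of a Gaussian projection from padded partitions appears in [15]. We use a form of it that respects complementation.

**Lemma 5.3.** *Let $y$ be induced by a vector solution, and put $\mu=r/\sqrt{32\ln(100s)}$. There is a random potential $p$ such that $\Pr(|p(x_i)|\ge\mu/2)\ge\frac14$ for every deep $i$.*

**Proof.** Write $v_i=v(x_i)$, and let $g$ be a standard Gaussian vector. Let $[z]$ denote the point of the interval $[-r/4,r/4]$ nearest to $z$. Apply (2.1) to the potentials $\varepsilon p_Q$, for $Q\in\mathcal Q$ and $\varepsilon=\pm1$, with thresholds

$$r/2-\varepsilon\big[\mu\langle g,v_{o_Q}\rangle\big].$$

Fix a deep $i$. For $Q\ni i$ put $w_Q=\chi_Q(i)v_{o_Q}$. The triangle inequality along the chosen path from $o_Q$ to $i$ gives $\frac14\|w_Q-v_i\|^2\le\Delta$, that is, $\|w_Q-v_i\|\le\frac1{10}$.

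All thresholds lie in $[r/4,3r/4]$, and some $\psi_Q(i)$ equals $r$. Consequently

$$M(x_i)=\max_{Q\ni i}\Big(\psi_Q(i)-r/2+\big[\mu\langle g,w_Q\rangle\big]\Big),$$

and $M(\bar x_i)$ is the same expression with $-g$ in place of $g$. The probability that truncation affects one of these $s$ terms is at most $2s\exp(-r^2/(32\mu^2))=0.02$. When it affects none,

$$p(x_i)=\mu\langle g,v_i\rangle+\tfrac12\big(\Phi(g)-\Phi(-g)\big), \tag{5.2}$$

where

$$\Phi(g)=\max_{Q\ni i}\big(\psi_Q(i)-r/2+\mu\langle g,w_Q-v_i\rangle\big).$$

The function $\Phi$ is $(\mu/10)$-Lipschitz. By the Gaussian Poincaré inequality its variance is at most $\mu^2/100$. Since $\Phi(g)$ and $\Phi(-g)$ have the same mean, the last term of (5.2) has second moment at most $\mu^2/100$. Its absolute value thus exceeds $\mu/2$ with probability at most $0.04$.

Finally, $\Pr(|\langle g,v_i\rangle|\ge1)>0.31$. The required probability is at least $0.31-0.02-0.04=\frac14$. □

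**Proof of Lemma 3.3.** With probability $\frac12$ take $p^0$. Otherwise draw $\mathcal Q$, and then the potential of Lemma 5.2 or Lemma 5.3. Let $\lambda=r/(16\ln(s+1))$ or $\lambda=\mu/2$, respectively. In both cases $\lambda\le r/2$.

By (5.1), a vertex $i\in V_0$ satisfies $|p(x_i)|\ge\lambda$ with probability at least $\frac12$. Any other vertex does so with probability at least $\frac12\cdot\frac12\cdot\frac14=\frac1{16}$. Since $r$ is an absolute constant and $\ln s=O(\log t)$, the lemma follows. □

The proof of Theorem 3.1 is now complete.

## 6. Iterated roof duality

The iterated roof dual of [5] is obtained as follows. Subtract an optimal rooted noose packing $\xi$ from the weights. Discard the edges of weight zero, and then the component of the root. Repeat on the remaining bi-form $f'_\xi$ with a new root, until no edge is left. The sum $\hat\rho(f)$ of the packing values satisfies $\rho(f)\le\hat\rho(f)\le\nu(f)$, and it depends on the choices made.

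**Theorem 6.1.** *For every bi-form and every root, some optimal rooted packing $\xi$ satisfies $\nu(f)=\rho(f)+\nu(f'_\xi)$. Hence, whatever rule selects the roots, the packings can be chosen so that $\hat\rho(f)=\nu(f)$.*

**Proof.** The *mirror* $P^*$ of a walk $P$ in $N_f$ is obtained by complementing its nodes and reversing it. Call a flow *symmetric* if $\varphi(u,w)=\varphi(\bar w,\bar u)$. Both network edges of $e$ then carry the same amount $\varphi_e\ge0$.

Consider the pairs consisting of a symmetric flow $\varphi$ from $x_0$ to $\bar x_0$, of value $|\varphi|\ge0$, and weights $\eta_K\ge0$ on the negative cycles, such that

$$2\varphi_e+\sum_{K\ni e}\eta_K\le\alpha_e\qquad(e\in E).$$

A path decomposition turns $\varphi$ into a rooted packing of value $|\varphi|$ with loads at most $2\varphi_e$. Conversely, every noose contains a negative cycle. So the maximum of $|\varphi|+\sum\eta_K$ is $\nu(f)$. By compactness, we can choose a maximizing pair with $|\varphi|$ as large as possible.

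Suppose that $|\varphi|<\rho(f)$. Then $\varphi$ has an augmenting path $P$ in $N_f$, and $P^*$ is augmenting too. The path $P$ must visit a literal of a vertex on a cycle with positive weight, since otherwise augmenting along $P$ and $P^*$ would increase the objective. Let $u$ be the first such literal, $K$ such a cycle, and $P_1$ the part of $P$ ending at $u$. No edge of $P_1$ or $P_1^*$ comes from a cycle of positive weight.

The cycle $K$ lifts to a path $L$ from $u$ to $\bar u$. Together, $L$ and $L^*$ use each network edge of $K$ once. Decrease $\eta_K$ by a small $\epsilon>0$, and send $\epsilon/2$ along each of the walks $P_1LP_1^*$ and $P_1L^*P_1^*$. The new pair is feasible and has the same objective, but its flow value is larger. This is a contradiction.

Thus $|\varphi|=\rho(f)$, and $\varphi$ gives an optimal rooted packing $\xi$. After $\xi$ is subtracted, the component of the root has no negative cycle, for such a cycle would give a further rooted noose. Hence $\eta$ is a packing in $f'_\xi$, and $\nu(f)\le\rho(f)+\nu(f'_\xi)$. The reverse inequality follows by adding packings. Induction on the number of variables gives the last assertion. □

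For these choices of packings, Theorem 3.1(i) holds with $\hat\rho(f)$ in place of $\nu(f)$. We make no such claim for arbitrary maximum flows.

## 7. Conclusions

On each signed graph with a negative cycle, the worst-case fraction of the roof duality gap closed by noose packing is $\Theta(1/\log t)$, where $t$ is the order of its largest odd clique minor. The semidefinite bound closes a fraction $\Omega(1/\sqrt{\log t})$.

Computing these bounds requires neither $t$ nor the decomposition of Section 4. The value $\nu(f)$ is the optimum of a linear program of polynomial size [5], and $\sigma(f)$ that of a semidefinite program of polynomial size. Our results concern the values of the bounds. We have not analysed the time needed to construct the rounded vector, and we have not optimized the constants. It would be of interest to find a simple rule for choosing the flows that gives the iterated roof dual a comparable guarantee.
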